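\documentclass{amsart}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Tgd}{T_{\mathrm{gd}}}
\newcommand{\Tsh}{T_{\mathrm{sh}}}
\DeclareMathOperator{\dist}{dist}
\newcommand{\step}[2]{\smallskip\noindent\emph{Step #1: #2.}}

\title[Fast-forwarding metastable Langevin dynamics]
{Fast-forwarding metastable Langevin dynamics on $\mathbb R^d$ with
Sequential Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}
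\subjclass[2020]{Primary: 65C05. Secondary: 60J22, 60J60, 65C35.}
\keywords{Sequential Monte Carlo, annealing, metastability, transition rates,
rare events}

\begin{document}

\begin{abstract}
Annealed Sequential Monte Carlo samples low temperature Gibbs measures without
waiting for the exponentially slow transitions between wells. We show that,
when run on pairs of points lying in different basins, it also computes these
transitions. Let $U$ be a $C^3$ confining Morse energy on $\R^d$ that satisfies
a mild growth condition, with any number of wells of any depths. For small
temperature $\eta$ and accuracy $\delta\geq e^{-c/\eta}$, our algorithm finds,
with high probability, all the exponentially small eigenvalues of the Langevin
generator to relative error $\delta$. Its cost is
$O(\delta^{-2}\log^2(1/\eta)\log(1/(\eta\delta)))$. Afterwards the diffusion
can be sampled from any starting point and at any time $t$, to total variation
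error $\delta$, at a cost that is logarithmic in $1/\eta$ and independent of
$t$. No well, saddle or reaction coordinate is supplied to the algorithm. As in
earlier work, the constants depend on $U$ and $d$, and cost is measured in
integration time and energy evaluations. For smooth $U$ and bounded starting
points, a time discretization needs only $\eta^{-o(1)}$ evaluations of $U$ and
its derivatives at fixed $\delta$.
\end{abstract}

\maketitle

\section{Introduction}

We prove that Annealed Sequential Monte Carlo (ASMC) can determine the long time
behavior of a metastable Langevin diffusion with a nondegenerate energy, at a
cost that is polylogarithmic in the inverse temperature. Han, Iyer and
Slep\v cev~\cite{HIS} showed that ASMC samples the \emph{equilibrium} of such a
diffusion on the torus in polynomial time, and Han~\cite{Han} carried this over
to $\R^d$. These results avoid the transitions between wells. In chemistry and
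materials science, however, the transitions are often the object of interest.
Our purpose is to compute them.

Section~\ref{s:informal} describes the algorithm and the result, and
Section~\ref{s:related} compares them with the literature. The precise
statements are in Section~\ref{s:main}.

\subsection{Informal statement of the main results}\label{s:informal}

Given an energy $U\colon\R^d\to\R$ and a temperature $\eta>0$, consider the
overdamped Langevin equation
\begin{equation}\label{e:langevin}
  dX_t=-\nabla U(X_t)\,dt+\sqrt{2\eta}\,dW_t .
\end{equation}
Its generator is $\cL=\eta\Delta-\nabla U\cdot\nabla$, and its stationary
distribution $\pi$ is proportional to $\tilde\pi(dx)=e^{-U(x)/\eta}dx$. If $U$
has $J$ local minima, then $-\cL$ has $J$ exponentially small eigenvalues
$0=\lambda_1<\lambda_2\leq\dots\leq\lambda_J$. The reciprocals of the nonzero
ones are the time scales on which mass moves between wells.

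For a double well, the analysis in \cite[Lemma~4.1]{Han} rests on the fact that
the transition density of~\eqref{e:langevin} quickly takes the form
\[
  p_t(x,y)\approx\bigl(1+e^{-\lambda_2t}\psi_2(x)\psi_2(y)\bigr)\pi(y),
\]
where the eigenfunction $\psi_2$ is nearly constant in each well. Once $\pi$
can be sampled, the only thing missing from a description of the dynamics is
therefore the number $\lambda_2$. Samples from $\pi$ do not reveal it, since it
is decided in a region of exponentially small mass. Observing it by direct
simulation takes time $e^{c/\eta}$. We will compute it with the following
version of ASMC, which also estimates the normalizing constant.

\begin{algorithm}[htb]
\caption{ASMC for the measure $\one_Ee^{-V/\eta}dz$.}\label{a:asmc}
\begin{algorithmic}[1]
\Require A bounded open set $G\subset\R^n$, a membership test for
  $E\subset G$, an energy $V$, a sample size $N$ and a number of steps $T$.
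\State Set $M=\lceil\log_2(1/\eta)\rceil$, $\beta_0=0$, and
  $\beta_k=2^{k-M}/\eta$ for $1\leq k\leq M$.
\State Draw $z^1,\dots,z^N$ independently and uniformly from $G$, and set
  $Z=|G|$.
\For{$k=0,\dots,M-1$}
  \State Give $z^\ell$ the weight
    $\one_E(z^\ell)e^{-(\beta_{k+1}-\beta_k)V(z^\ell)}$, and multiply $Z$ by
    the average weight. If $Z=0$, stop.
  \State Resample $N$ points multinomially according to the weights.
  \State Move each point by $T$ Metropolis steps for
    $\one_Ee^{-\beta_{k+1}V}$, with proposals uniform in a ball of radius
    $\beta_{k+1}^{-1/2}$.
\EndFor
\State \Return $Z$ and $z^1,\dots,z^N$.
\end{algorithmic}
\end{algorithm}

The idea is to run Algorithm~\ref{a:asmc} in $\R^{2d}$. Split the basins of
attraction of $U$ into two groups, and let $E$ consist of pairs $(x,y)$ with one
point in each group. Tie the two points together with a spring, by using the
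energy
\begin{equation}\label{e:Uh}
  U_h(x,y)=\frac{U(x)+U(y)}2+\frac{|x-y|^2}{4h}
\end{equation}
for a small fixed $h$. As the temperature falls, the pairs collect at the
lowest passes between the two groups, in the correct proportions. Short
trajectories started from them then give the rates. This leads to the following
result, whose precise form is Theorem~\ref{t:main}.

\begin{theorem}\label{t:intro}
Let $U\geq0$ be a $C^3$ Morse function on $\R^d$ such that
$\liminf_{|x|\to\infty}|\nabla U|>0$ and $\Delta U\leq c_0(1+|\nabla U|^2)$.
There are constants $c,C>0$, depending on $U$ and $d$, such that the following
holds for all small $\eta$, all $\delta\in[e^{-c/\eta},\frac12]$ and all
$\theta\in(0,\frac12]$. With probability at least $1-\theta$, a computation of
cost at most
\begin{equation}\label{e:cost}
  \frac C{\delta^2}\,\log^2\Bigl(\frac1\eta\Bigr)
  \log\Bigl(\frac1{\eta\delta\theta}\Bigr)\log\Bigl(\frac1\theta\Bigr)
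\end{equation}
returns $\lambda_2,\dots,\lambda_J$ and the masses of all the basins, each with
relative error at most $\delta$. Using its output, for any $x\in\R^d$ and any
$t\in[0,\infty]$, the law of $X_t$ given $X_0=x$ can be sampled with total
variation error at most $\delta$, at cost
$C\log(1/\eta)\,(U(x)+\log(1/\delta))$.
\end{theorem}

The proof has three parts. First, $e^{-U_h/\eta}$ is, up to a bounded and
computable weight, the stationary joint density of $(X_0,X_h)$. Crossings
between the two groups of basins thus form a Gibbs ensemble. Although the basins
can be very irregular, $U_h$ grows quadratically on $E$ away from finitely many
saddles, and this is all that ASMC needs. Second, a positive fraction of these
crossings are true transitions, and the outcome of a crossing is decided in time
of order $\log(1/\eta)$. This gives the flux between the groups with small
\emph{relative} error. Third, such errors do not accumulate over exponentially
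long times. The reason is that the total net current ever carried by a
reversible chain on $J$ states is bounded in terms of $J$ alone.

We comment on the scope of the result. There is no condition on the masses of
the wells, the heights of the saddles may coincide, and the gradient flow may
have connections between saddles. On the other hand, as in \cite{HIS,Han}, the
constants are not explicit and no bound polynomial in $d$ is claimed. The
algorithm runs through all $2^J-2$ groupings of the wells, and it has two tuning
constants that must be large enough for the given $U$. With such constants one
could also locate the saddles by an exhaustive search and apply the
Eyring--Kramers formula. That formula is asymptotic, and at a given temperature
its error cannot be reduced by working harder. In Theorem~\ref{t:intro} the
accuracy can be smaller than every power of $\eta$.

\subsection*{Plan of the paper}
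Section~\ref{s:main} contains the full algorithm and the main theorem. In
Section~\ref{s:proof} we state six lemmas and deduce the theorem from them. They
are proved in Sections~\ref{s:asmc}--\ref{s:iterate}. Time discretization is
treated in Section~\ref{s:discrete}.

\subsection{Related work}\label{s:related}

For equilibrium sampling with two wells of equal depth, the cost of ASMC is
bounded by roughly $\eta^{-4}$ on the torus~\cite{HIS} and $\eta^{-7}$ on
$\R^d$~\cite{Han}. For annealed importance sampling, bounds of order $\eta^{-2}$
are proved on the torus in~\cite{AIJSW}, and on $\R^d$ with finitely many wells
of comparable mass in~\cite{Son}. These results concern the case $t=\infty$ of
our problem. They use Langevin moves and linearly spaced inverse temperatures,
so their algorithms differ from ours. The last step in our analysis of
Algorithm~\ref{a:asmc} is the standard martingale argument for Feynman--Kac
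particle systems~\cite{DM,CDG,Sch}.

The asymptotics of the small eigenvalues are given by the Eyring--Kramers
formula; see \cite{BGK,HKN,MS}. Reductions of the dynamics to a finite Markov
chain go back to Freidlin and Wentzell~\cite{FW}. The closest to ours is that of
Berglund~\cite{Ber}, who approximates the trace of a metastable process near its
stable points by a finite chain, uniformly in time and with exponentially small
error. His chain is described through exponentially small first passage
probabilities, and the cost of computing them is not addressed. Markov state
models have $L^2$ and eigenvalue error bounds~\cite{SNS,DSS}, and our eigenvalue
comparison is of the same kind. Bounds in $L^2(\pi)$ lose an exponential factor
when the process starts in a shallow well, which is why we work in $L^1$. For
finite chains, Cheng and Weare~\cite{CW} show that short trajectories can
predict rare events to relative accuracy, with an amount of data polynomial in
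the number of states.

Several ingredients of our algorithm come from computational chemistry.
Counting signed crossings of a dividing surface is the method of Bennett and
Chandler~\cite{Ben,Cha}. Treating a rate as the partition function of an
ensemble of paths is the basis of transition path sampling~\cite{DBCC}, and the
temperature of that ensemble is varied in \cite{VS,DB}. Pairs of nearby points
are used to search for saddles in \cite{IC,HJ}. The bridge weight
in~\eqref{e:w} is the one used for exact simulation in~\cite{BR}.

Small noise guarantees for splitting and importance sampling, such as
\cite{DD,VW}, take as input a solution or subsolution of a control problem.
Temperature accelerated dynamics~\cite{SV,AL} extrapolates exit times with the
Arrhenius law and is justified in a low temperature limit. We do not know of a
published algorithm that is proved to achieve the conclusions of
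Theorem~\ref{t:intro}.

\section{Main Result}\label{s:main}

We make one assumption on the energy. It is weaker than the assumptions in
\cite{Han} and in \cite{Son}.

\begin{assumption}\label{as:U}
The function $U\in C^3(\R^d)$ is bounded below, and its Hessian is invertible at
every critical point. Moreover, for some $c_0>0$,
\begin{equation}\label{e:growth}
  \liminf_{|x|\to\infty}|\nabla U(x)|>0
  \qquad\text{and}\qquad
  \Delta U\leq c_0(1+|\nabla U|^2).
\end{equation}
\end{assumption}

Let $\varphi_t$ be the flow of $-\nabla U$. Following this flow from a distant
point shows that $U$ grows at least linearly. We normalize so that $\min U=0$;
the algorithms do not use this. There are finitely many critical points. We
denote the local minima by $x_1,\dots,x_J$, and suppose $J\geq2$ since otherwise
there are no transitions to compute. The basins
$\Omega_i=\{x:\varphi_t(x)\to x_i\}$ are open, and by the stable manifold
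theorem they cover $\R^d$ up to a null set. Put
\[
  m_i=\tilde\pi(\Omega_i),\qquad \mu_i=\pi(\,\cdot\mid\Omega_i).
\]
A \emph{cut} is a nonempty proper subset $A$ of $\{1,\dots,J\}$, and we write
$\Omega_A=\bigcup_{i\in A}\Omega_i$. Let $P_t$ be the semigroup
of~\eqref{e:langevin}, and let $\lambda_1\leq\lambda_2\leq\cdots$ be the min-max
values of $-\cL$ on $L^2(\pi)$. For a path $\omega\colon[0,h]\to\R^d$ define
\begin{equation}\label{e:w}
  w(\omega)=\exp\int_0^h\Bigl(\frac{\Delta U}2-\frac{|\nabla U|^2}{4\eta}\Bigr)
  (\omega_s)\,ds .
\end{equation}

The algorithms depend on two constants $R$ and $C_*$. We set $h=1/R$,
$D=B(0,R)$, $M=\lceil\log_2(1/\eta)\rceil$, and
\begin{equation}\label{e:param}
\begin{gathered}
  N=\Bigl\lceil\frac{C_*M}{\delta^2}\Bigr\rceil,\qquad
  T=\lceil C_*\rceil,\qquad
  S=\Bigl\lceil C_*\log\frac1\theta\Bigr\rceil,\\
  \Tgd=C_*\log\frac1{\eta\delta\theta},\qquad
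  \Tsh=C_*M\log\frac1\delta .
\end{gathered}
\end{equation}
Algorithm~\ref{a:rates} builds a Markov chain on the wells, and
Algorithm~\ref{a:sample} uses it to sample $X_t$.

\begin{algorithm}[htb]
\caption{Computing the transition rates.}\label{a:rates}
\begin{algorithmic}[1]
\State Apply $\varphi_{\Tgd}$ to $S$ uniform points of $D$, and keep a maximal
  $\sqrt\eta$-separated subset $\hat x_1,\dots,\hat x_J$ of the results. Let
  $\mathsf n(z)$ be the index of the $\hat x_i$ nearest to $z$. From now on,
  treat $x\in D$ as a point of $\Omega_i$ if $\mathsf n(\varphi_{\Tgd}(x))=i$.
\State\label{i:mass} For each $i$, run Algorithm~\ref{a:asmc} with
  $(G,E,V)=(D,D\cap\Omega_i,U)$, and set $\hat m_i=Z$.
\State\label{i:flux} For each cut $A$, run Algorithm~\ref{a:asmc} with
  $(G,E,V)=(D^2,D^2\cap(\Omega_A\times\Omega_{A^c}),U_h)$ to obtain $Z_A$ and
  pairs $(x^\ell,y^\ell)$. Independently for each $\ell$, draw a bridge
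  $\omega^\ell$ of $\sqrt{2\eta}\,W$ from $x^\ell$ to $y^\ell$ on $[0,h]$, and
  run two independent solutions of~\eqref{e:langevin} for time $\Tsh$, from
  $x^\ell$ and from $y^\ell$. Let $a_\ell$ and $b_\ell$ be the values of
  $\mathsf n$ at their endpoints. For $i\in A$ and $j\notin A$ set
  \[
    \hat c^A_{ij}=\frac{Z_A}{hN(4\pi\eta h)^{d/2}}\sum_{\ell=1}^Nw(\omega^\ell)
    \bigl(\one_{\{a_\ell=i,\,b_\ell=j\}}-\one_{\{a_\ell=j,\,b_\ell=i\}}\bigr).
  \]
\State Perform steps~\ref{i:mass} and~\ref{i:flux} independently $S$ times, and
  replace each of $\hat m_i$, $Z_A$ and $\hat c^A_{ij}$ by its median.
\State For $i<j$, choose the cut $A$ with the smallest $Z_A$ among those with
  $i\in A$ and $j\notin A$. Set
  $\hat c_{ij}=\hat c_{ji}=\max\{\hat c^A_{ij},0\}$.
\State \Return the $\hat x_i$, the $\hat m_i$, and the matrix $Q$ with zero row
  sums and off-diagonal entries $Q_{ij}=\hat c_{ij}/\hat m_i$.
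\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htb]
\caption{Sampling $X_t$ given $X_0=x$.}\label{a:sample}
\begin{algorithmic}[1]
\State Set $t_x=2\Tsh+C_*M|U(x)-U(\hat x_1)|$, and run~\eqref{e:langevin} from
  $x$ for time $\min\{t,t_x\}$. If $t\leq t_x$, return the endpoint.
\State Set $i=\mathsf n(X_{t_x})$, and draw $j$ from row $i$ of
  $e^{(t-t_x)Q}$. If $t=\infty$, draw $j$ with probability proportional to
  $\hat m_j$.
\State Run~\eqref{e:langevin} from $\hat x_j$ for time $\Tsh$, and return the
  endpoint.
\end{algorithmic}
\end{algorithm}

Following \cite{HIS,Han}, we charge one unit of cost for each unit of time for
which \eqref{e:langevin} is integrated. We charge in the same way for the
gradient flow and for a bridge together with its weight. Each evaluation of $U$
also costs one unit. Operations on $J\times J$ matrices are not counted.

\begin{theorem}\label{t:main}
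Suppose $U$ satisfies Assumption~\ref{as:U}. There are positive constants $R$,
$C_*$, $c_*$, $\eta_0$ and $C$, depending only on $U$ and $d$, with the
following property. Let $\eta\leq\eta_0$, $\delta\in[e^{-c_*/\eta},\frac12]$ and
$\theta\in(0,\frac12]$. Then with probability at least $1-\theta$,
Algorithm~\ref{a:rates} finds exactly one point $\hat x_i$ in each basin
$\Omega_i$, its cost is at most~\eqref{e:cost}, and all of the following hold.
\begin{enumerate}
\item[(i)] For every $i$,
  $\bigl|\hat m_i/\sum_j\hat m_j-\pi(\Omega_i)\bigr|\leq\delta\,\pi(\Omega_i)$.
\item[(ii)] The eigenvalues $\hat\lambda_1\leq\dots\leq\hat\lambda_J$ of $-Q$
  satisfy $|\hat\lambda_k-\lambda_k|\leq\delta\lambda_k$.
\item[(iii)] For every $i$ and every
  $t\geq C\delta^{-1}\log(1/\eta)\log(1/\delta)$,
  \[
    \Bigl\|\mu_iP_t-\sum_j(e^{tQ})_{ij}\,\mu_j\Bigr\|_{\TV}
    \leq\delta\bigl(1-(e^{tQ})_{ii}\bigr).
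  \]
\item[(iv)] For every $x\in\R^d$ and $t\in[0,\infty]$, the law of the point
  returned by Algorithm~\ref{a:sample} is within $\delta$ of $P_t(x,\cdot)$ in
  total variation, where $P_\infty(x,\cdot)=\pi$. The cost of
  Algorithm~\ref{a:sample} is at most $C\log(1/\eta)(U(x)+\log(1/\delta))$.
\end{enumerate}
\end{theorem}

Part (iii) gives the escape probability $\P^{\mu_i}(X_t\notin\Omega_i)$ with
relative error of order $\delta$, even when it is exponentially small. Since
(iv) holds for all $x$, it can be iterated to sample $(X_{t_1},\dots,X_{t_q})$
with error $q\delta$.

The next result shows that the gain does not come from the cost model.

\begin{proposition}\label{p:discrete}
Suppose in addition that $U\in C^\infty$, and let $\alpha>0$.
Algorithms~\ref{a:rates} and~\ref{a:sample} have time discretizations for which
the accuracy statements of Theorem~\ref{t:main} remain true, with
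\textup{(iv)} restricted to $|x|\leq R$. They use, respectively, at most
\[
  C(\eta\delta\theta)^{-\alpha}\delta^{-4}
  \qquad\text{and}\qquad
  C(\eta\delta)^{-\alpha}\delta^{-2}
\]
evaluations of $U$, $\nabla U$ and $\Delta U$. Here the constants may also
depend on $\alpha$.
\end{proposition}

\section{Proof of the Main Result}\label{s:proof}

\subsection{Notation and convention}

\begin{enumerate}
\item[(i)] The number $R$ is fixed as in Lemma~\ref{l:geometry} below, and
  $\eta$ is always sufficiently small. The positive constants $c$ and $C$ may
  change from line to line. They depend only on $U$, $d$ and $R$, except in
  bounds on the cost, where they may also depend on $C_*$. We write
  $a\asymp b$ if $ca\leq b\leq Ca$.
\item[(ii)] The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ and the inner product
  $\langle\cdot,\cdot\rangle$ refer to the unnormalized measure $\tilde\pi$.
\item[(iii)] For $f\in\R^J$ we write $\iota f=\sum_if_i\one_{\Omega_i}$.
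\item[(iv)] We fix small closed balls $B_i'\subset B_i\subset\Omega_i$ centered
  at $x_i$, such that $\nabla^2U$ is positive definite on $B_i$ and
  $\max_{B_i'}U<\min_{\partial B_i}U$. We let $\sigma$ be the first time that
  $X$ lies in $\bigcup_iB_i'$, and set $q_i(x)=\P^x(X_\sigma\in B_i')$.
\end{enumerate}

\subsection{Proof of Theorem~\ref{t:main}}

We start with the error of Algorithm~\ref{a:asmc}. Call a triple $(G,E,V)$
\emph{regular} if there are a finite nonempty set $\cS\subset\overline E$ and
numbers $V_*$ and $C_0$ such that
\begin{align}
  C_0^{-1}\dist(z,\cS)^2\leq V(z)-V_*&\leq C_0\dist(z,\cS)^2
    &&\text{for }z\in E,\label{e:reg1}\\
  |E\cap B(z,r)|&\geq C_0^{-1}r^n
    &&\text{for }z\in\overline E,\ \dist(z,\cS)+r\leq C_0^{-1}.\label{e:reg2}
\end{align}

\begin{lemma}\label{l:asmc}
Let $(G,E,V)$ be regular, and let the constants depend on this triple. Then
$\int_Ee^{-V/\eta}\asymp\eta^{n/2}e^{-V_*/\eta}$. Run Algorithm~\ref{a:asmc}
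with $T\geq C$ and $N\geq CM$. Suppose that, given the run,
$\zeta^1,\dots,\zeta^N\in[-1,1]$ are independent with means
$f(z^1),\dots,f(z^N)$, where $|f|\leq1$. Then
\[
  \E\Bigl(\frac ZN\sum_\ell\zeta^\ell-\int_Efe^{-V/\eta}\Bigr)^2
  \leq\frac{CM}N\Bigl(\int_Ee^{-V/\eta}\Bigr)^2 .
\]
\end{lemma}

To apply this to pairs we need to understand the interface of a cut $A$. Define
\[
  \Sigma_A=\overline{\Omega_A}\cap\overline{\Omega_{A^c}},\qquad
  H_A=\min_{\Sigma_A}U,\qquad
  \cS_A=\{s\in\Sigma_A:U(s)=H_A\}.
\]
The two closures cover $\R^d$, so every path from $\Omega_A$ to $\Omega_{A^c}$
meets $\Sigma_A$. The flux through $\Sigma_A$ will turn out to be of order
\[
  \cF_A=\cF_{A^c}=\eta^{d/2}e^{-H_A/\eta}.
\]

\begin{lemma}\label{l:geometry}
Every $s\in\cS_A$ is a critical point of index one. Near $s$, the set $\Sigma_A$
is the local stable manifold of $s$, and $\Omega_A$ and $\Omega_{A^c}$ are its
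two sides up to null sets. If $R$ is large enough, then the triples in
steps~\ref{i:mass} and~\ref{i:flux} of Algorithm~\ref{a:rates} are regular, with
$V_*=U(x_i)$ and $V_*=H_A$ respectively. Moreover $B_i\subset D$,
$H_{\{i\}}>U(x_i)$, and
\begin{equation}\label{e:tails}
  \mu_i(B_i')\geq1-e^{-c/\eta},\qquad
  \int_{\R^{2d}\setminus D^2}e^{-U_h/\eta}\leq Ce^{-(H_A+1)/\eta}.
\end{equation}
\end{lemma}

The algorithm tests membership in a basin by following the gradient flow for a
finite time. The next lemma shows that this test rarely fails.

\begin{lemma}\label{l:labels}
For every $t\geq0$, all points $x\in D$ outside a set of Lebesgue measure
$Ce^{-ct}$ satisfy $x\in\Omega_i$ and $|\varphi_t(x)-x_i|\leq Ce^{-ct}$ for
some~$i$.
\end{lemma}

We turn to the diffusion. It reaches local equilibrium in a time of order $M$,
even if it starts at a saddle.

\begin{lemma}\label{l:relax}
For all $x\in\R^d$ and $t\geq0$,
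\begin{align}
  \P^x(\sigma>t)&\leq Ce^{CU(x)-ct/M},\label{e:hit}\\
  \Bigl\|P_t(x,\cdot)-\sum_jq_j(x)\mu_j\Bigr\|_{\TV}
  &\leq Ce^{CU(x)-ct/M}+C(1+t)e^{-c/\eta}.\label{e:settle}
\end{align}
Furthermore, $\lambda_{J+1}\geq c/M$.
\end{lemma}

Let $F(dx,dy)=\tilde\pi(dx)P_h(x,dy)$. By reversibility this measure is
symmetric. For $i\in A$ and $j\notin A$, the quantity that $\hat c^A_{ij}$
estimates is
\[
  c^A_{ij}=\frac1h\int_{\Omega_A\times\Omega_{A^c}}
  \bigl(q_i(x)q_j(y)-q_j(x)q_i(y)\bigr)F(dx,dy).
\]
The following lemma links the ensemble of pairs to the dynamics. Its error term
is small compared with the flux itself.

\begin{lemma}\label{l:flux}
The weight $w$ is bounded by $C$, and
\begin{equation}\label{e:FK}
  F(dx,dy)=(4\pi\eta h)^{-d/2}\,e^{-U_h(x,y)/\eta}\;\E w(\omega^{x,y})\,dx\,dy,
\end{equation}
where $\omega^{x,y}$ is a bridge of $\sqrt{2\eta}\,W$ from $x$ to $y$ on
$[0,h]$. For every cut $A$, every $i\in A$, and all
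$M\leq T'\leq\tau\leq e^{c/\eta}$, we have $|c^A_{ij}|\leq C\cF_A$ for
$j\notin A$, and
\begin{gather}
  \Bigl\|\one_{\Omega_{A^c}}P_\tau\one_{\Omega_i}
    -\tau\sum_{j\notin A}\frac{c^A_{ij}}{m_j}\one_{\Omega_j}\Bigr\|_1
  \leq C\Bigl(\frac{T'}\tau+e^{-cT'/M}+e^{-c/\eta}\Bigr)\tau\cF_A,
  \label{e:flux}\\
  \langle\one_{\Omega_{A^c}},P_\tau\one_{\Omega_A}\rangle\geq c\,\tau\cF_A .
  \label{e:transmit}
\end{gather}
\end{lemma}

The last lemma passes from one time step to all times. Its constants depend only
on $J$.

\begin{lemma}\label{l:iterate}
Let $\tau>0$. Let $K$ be a $J\times J$ stochastic matrix that has positive
eigenvalues and is reversible with respect to positive weights $\hat m_i$. Put
$\Phi(A)=\sum_{i\in A,j\notin A}\hat m_iK_{ij}$. Suppose that $\xi\leq c$, and
that for all $i$ and all cuts $A$,
\begin{equation}\label{e:consistent}
  |\hat m_i-m_i|\leq\xi m_i,\qquad
  \|P_\tau\iota\one_A-\iota K\one_A\|_1\leq\xi\,\Phi(A).
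\end{equation}
Then for all $i$ and all integers $n\geq0$,
\begin{equation}\label{e:alltimes}
  \Bigl\|\mu_iP_{n\tau}-\sum_j(K^n)_{ij}\mu_j\Bigr\|_{\TV}
  \leq C\xi\bigl(1-(K^n)_{ii}\bigr).
\end{equation}
Let $\kappa_1\leq\dots\leq\kappa_J$ be the eigenvalues of $I-K$. If also
$\kappa_J\leq\xi$ and $\tau\lambda_{J+1}\geq2$, then
\begin{equation}\label{e:eigen}
  |1-e^{-\tau\lambda_k}-\kappa_k|\leq C\xi\kappa_k\qquad\text{for }k\leq J.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $\xi=c_1\delta$ and $\tau_0=\Tsh/\xi$. We first choose $c_1$ small, then
$C_*$ large, and finally $c_*$ and $\eta_0$ small. In this way we can arrange,
for the finitely many constants $c$ and $C$ that occur below, that
\begin{equation}\label{e:small}
  C\xi\leq\delta,\qquad
  C\sqrt{M/N}+Ce^{-c\Tsh/M}+C\tau_0e^{-c/\eta}\leq\xi .
\end{equation}

\step{1}{The membership tests}
The $S$ initial points miss some basin with probability at most
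$Je^{-cS}\leq\theta/4$. By Lemma~\ref{l:labels}, except with probability
$CSe^{-c\Tgd}\leq\theta/4$, each of them is carried to within $\eta$ of its
minimum. We may therefore assume that there is one point $\hat x_i$ for each
basin, with $|\hat x_i-x_i|\leq\eta$.

Now consider the ideal algorithm, in which all membership tests are exact. It
makes at most $CSNMT$ tests. Given the past, each tested point has a density
bounded by $C\eta^{-d/2}$. By Lemma~\ref{l:labels}, the actual algorithm differs
from the ideal one with probability at most
$CSNMT\eta^{-d/2}e^{-c\Tgd}\leq\theta/4$. It thus suffices to study the ideal
algorithm. The cost is at most $CSN(MT\Tgd+\Tsh)$, which is bounded
by~\eqref{e:cost}.

\step{2}{The statistical error}
By \eqref{e:settle} and~\eqref{e:tails}, for $x\in D$ we have
$|\P^x(\mathsf n(X_{\Tsh})=i)-q_i(x)|\leq C\xi$. Apply Lemma~\ref{l:asmc} with
$\zeta^\ell=1$, and also with $\zeta^\ell$ equal to a constant multiple of the
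summand in $\hat c^A_{ij}$. Using \eqref{e:FK}, \eqref{e:tails} and Chebyshev's
inequality, we see that in one repetition each of the bounds
\begin{equation}\label{e:stat}
  |\hat m_i-m_i|\leq C\xi m_i,\qquad
  Z_A\asymp\eta^{d/2}\cF_A,\qquad
  |\hat c^A_{ij}-c^A_{ij}|\leq C\xi\cF_A
\end{equation}
holds with probability at least $3/4$. By Hoeffding's inequality, the medians
satisfy all of them except with probability $Ce^{-S/8}\leq\theta/4$. We assume
\eqref{e:stat} from now on. Its first bound proves (i).

\step{3}{One matrix serves all cuts}
Fix $\tau\in[\tau_0,2\tau_0]$ and take $T'=\Tsh$. The right side of
\eqref{e:flux} is then at most $C\xi\tau\cF_A$. Let
$\gamma_{ij}=\tau^{-1}\langle\one_{\Omega_j},P_\tau\one_{\Omega_i}\rangle$.
These numbers are nonnegative and symmetric, and do not refer to a cut.
Integrating over $\Omega_j$ in~\eqref{e:flux} gives
\[
  |\gamma_{ij}-c^A_{ij}|\leq C\xi\cF_A\qquad\text{for }i\in A,\ j\notin A.
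\]
Let $A'$ be the cut that the algorithm selects for the pair $\{i,j\}$. Then
$|\hat c_{ij}-\gamma_{ij}|\leq C\xi\cF_{A'}$. The second bound in~\eqref{e:stat}
shows that $\cF_{A'}\leq C\cF_A$ for every cut $A$ that separates $i$ and $j$.
Consequently, for \emph{every} cut $A$,
\begin{equation}\label{e:allcuts}
  |\hat c_{ij}-\gamma_{ij}|+|\hat c_{ij}-c^A_{ij}|\leq C\xi\cF_A
  \qquad\text{for }i\in A,\ j\notin A.
\end{equation}
Together with \eqref{e:transmit} and $|c^A_{ij}|\leq C\cF_A$, this yields
\begin{equation}\label{e:chat}
  \hat c(A):=\sum_{i\in A,\,j\notin A}\hat c_{ij}\asymp\cF_A .
\end{equation}

\step{4}{The error in one time step}
For $j\notin A$ we have $(Q\one_A)_j=\sum_{i\in A}\hat c_{ij}/\hat m_j$. Sum
\eqref{e:flux} over $i\in A$, and use \eqref{e:allcuts} and~\eqref{e:stat}. This
proves that
\begin{equation}\label{e:onestep}
  \|P_\tau\iota\one_A-\iota(I+\tau Q)\one_A\|_1\leq C\xi\tau\cF_A
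\end{equation}
with the norm restricted to $\Omega_{A^c}$. Replacing $A$ by $A^c$ only changes
the sign of the function inside the norm. Hence the bound holds on $\Omega_A$ as
well.

By reversibility, the operator norms of $Q$ on $\ell^1(\hat m)$ and on
$\ell^\infty$ both equal $\|Q\|=2\max_i\hat c(\{i\})/\hat m_i$. Since
$m_i\asymp\eta^{d/2}e^{-U(x_i)/\eta}$ and $H_{\{i\}}>U(x_i)$, we have
$\tau\|Q\|\leq\xi$. Let $K=e^{\tau Q}$. Its power series gives
\[
  \|(K-I-\tau Q)\one_A\|_{\ell^1(\hat m)}
  \leq\xi\|\tau Q\one_A\|_{\ell^1(\hat m)}=2\xi\tau\hat c(A).
\]
Since $2\Phi(A)=\|(K-I)\one_A\|_{\ell^1(\hat m)}$, it follows from
\eqref{e:chat} that $\Phi(A)\asymp\tau\cF_A$. In view of~\eqref{e:onestep}, the
matrix $K$ satisfies \eqref{e:consistent} with $C\xi$ in place of $\xi$.

\step{5}{Proof of \textup{(ii)} and \textup{(iii)}}
Every $t\geq\tau_0$ is an integer multiple of some $\tau\in[\tau_0,2\tau_0]$.
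Thus \eqref{e:alltimes} proves (iii), with $C\xi$ in place of $\delta$. Next,
$\kappa_k=1-e^{-\tau\hat\lambda_k}$ and $\tau\hat\lambda_k\leq\xi$, while
$\tau\lambda_{J+1}\geq2$ by Lemma~\ref{l:relax}. Therefore \eqref{e:eigen} gives
$|\hat\lambda_k-\lambda_k|\leq C\xi\lambda_k$, which is (ii).

\step{6}{Proof of \textup{(iv)}}
We first claim that
\begin{equation}\label{e:allt}
  \Bigl\|\mu_iP_t-\sum_j(e^{tQ})_{ij}\mu_j\Bigr\|_{\TV}\leq C\xi
  \qquad\text{for all }t\geq0.
\end{equation}
Only $t<\tau_0$ remains. By the spectral theorem,
$\|\mu_iP_t-\mu_i\|_{\TV}
=\langle\one_{\Omega_i},(I-P_t)\one_{\Omega_i}\rangle/m_i$ increases with $t$.
At $t=\tau_0$ it is at most $C\xi$, by Step~5 and $\tau_0\|Q\|\leq\xi$. So for
$t<\tau_0$ both measures in~\eqref{e:allt} are within $C\xi$ of $\mu_i$.

If $z\in B_i'$, then $q_i(z)=1$, so $P_{\Tsh}(z,\cdot)$ is within $C\xi$ of
$\mu_i$ by~\eqref{e:settle}. By~\eqref{e:allt}, for every $s\geq\Tsh$ the
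measure $P_s(z,\cdot)$ is then within $C\xi$ of a mixture of the $\mu_j$. Also
$\P^x(\sigma>t_x-\Tsh)\leq\xi$ by~\eqref{e:hit}. The strong Markov property now
shows that $P_{t_x}(x,\cdot)$ is within $C\xi$ of $\sum_i\nu_i\mu_i$ for some
probability vector $\nu$. By~\eqref{e:tails}, the law of $\mathsf n(X_{t_x})$ is
within $C\xi$ of $\nu$.

It follows that for $t_x<t<\infty$, both $P_t(x,\cdot)$ and the law of the
output are within $C\xi$ of $\sum_j(\nu e^{(t-t_x)Q})_j\mu_j$. For $t\leq t_x$
the algorithm is exact. For $t=\infty$ the claim follows from the first bound
in~\eqref{e:stat}. The integration time is at most $t_x+\Tsh$, which gives the
stated cost.
\end{proof}

\section{The error of ASMC (Lemma~\ref{l:asmc})}\label{s:asmc}

Near $\cS$, a Metropolis step has the same size as the peak of the target
measure. A few steps therefore produce a law that is dominated by a multiple of
the target, up to a small remainder. This prevents errors from growing from one
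level to the next.

\begin{proof}[Proof of Lemma~\ref{l:asmc}]
We may assume $V_*=0$. By \eqref{e:reg1} and~\eqref{e:reg2},
$\int_Ee^{-\beta V}\asymp\beta^{-n/2}$ for $\beta\geq1$, which is the first
claim.

Let $\pi_0$ be uniform on $G$. For $k\geq1$ let
$\pi_k\propto\one_Ee^{-\beta_kV}$, and let $\mathcal K_k$ be the kernel of $T$
Metropolis steps for $\pi_k$. Note that $\beta_1\in(1,2]$ and
$\beta_{k+1}=2\beta_k$ for $k\geq1$. The ratios $r_k=d\pi_{k+1}/d\pi_k$
therefore satisfy
\begin{equation}\label{e:rk}
  r_k\leq C_1\one_Ee^{-\beta_kV}.
\end{equation}
Fix $l\leq M$ and a function $f$ with $|f|\leq1$. Define $f_l=f$, and
$f_k=r_k\,\mathcal K_{k+1}f_{k+1}$ for $k<l$. Then $\pi_k(f_k)=\pi_l(f)$ for all
$k\leq l$.

\step{1}{The functions $f_k$ are uniformly bounded}
By positivity it suffices to treat $f=1$, in which case $\pi_k(f_k)=1$. Put
$a_k=\sup f_k$, and let $z\in E$. If $\beta_kV(z)\geq\log(2C_1)$, then
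\eqref{e:rk} gives $f_k(z)\leq a_{k+1}/2$.

Suppose instead that $\beta_kV(z)<\log(2C_1)$ and $k\geq k_0$, where $k_0$ is a
large constant. Write $\beta=\beta_{k+1}$. By~\eqref{e:reg1} we have
$\dist(z,\cS)\leq C\beta^{-1/2}$, and $\beta V\leq C$ on
$E\cap B(z,\beta^{-1/2})$. By~\eqref{e:reg2}, a proposal from $z$ is then
accepted with probability at least some constant $p>0$. The first accepted
position has density at most $C\beta^{n/2}/p$. It lies in
$E\cap B(z,\beta^{-1/2})$, where $\pi_{k+1}$ has density at least
$c\beta^{n/2}$. Its law is thus at most $C_2\pi_{k+1}$, and later steps preserve
this bound because $\pi_{k+1}$ is invariant. Hence
\[
  \mathcal K_{k+1}(z,\cdot)\leq(1-p)^T\delta_z+C_2\pi_{k+1}.
\]
If $T$ is so large that $C_1(1-p)^T\leq1/2$, then in both cases
$f_k(z)\leq a_{k+1}/2+C_1C_2$. For the boundedly many $k<k_0$ we use
$a_k\leq C_1a_{k+1}$. Since $a_l=1$, there is a constant $a$ with $a_k\leq a$
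for all $k\leq l\leq M$.

\step{2}{The variance}
Let $\nu_k$ be the empirical measure of the points at level $k$, and let
$\Gamma_k=\prod_{j<k}\nu_j(r_j)$. If the algorithm stops, all later $\Gamma_k$
are zero. Given the earlier levels, $\Gamma_k$ is known, and the points at level
$k$ are independent with a common law. Under this law the mean of $f_k$ is
$\nu_{k-1}(f_{k-1})/\nu_{k-1}(r_{k-1})$. Therefore $\Gamma_k\nu_k(f_k)$,
$0\leq k\leq l$, is a martingale with mean $\pi_l(f)$. Its increment at level
$k$ has conditional variance at most $a^2\Gamma_k^2/N$, so
\begin{equation}\label{e:mart}
  \E\bigl(\Gamma_l\nu_l(f)-\pi_l(f)\bigr)^2
  \leq\frac{a^2}N\sum_{k=0}^l\E\Gamma_k^2 .
\end{equation}
When $f=1$ the last increment vanishes, and we obtain
$\E\Gamma_l^2\leq1+\frac{a^2}N\sum_{k<l}\E\Gamma_k^2$. By induction,
$\E\Gamma_l^2\leq(1+a^2/N)^l\leq e$ if $N\geq a^2M$. The right side of
\eqref{e:mart} is therefore at most $CM/N$. Replacing $f(z^\ell)$ by
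$\zeta^\ell$ at level $M$ adds at most $\E\Gamma_M^2/N$ to the mean square
error. Since $Z=\Gamma_M\int_Ee^{-V/\eta}$, the proof is complete.
\end{proof}

\section{The geometry of the basins (Lemmas~\ref{l:geometry}
and~\ref{l:labels})}\label{s:geometry}

We first set up a coordinate near each critical point $s$ that is not a local
minimum. Write $x-s=(a,b)$, where $a$ and $b$ lie in the negative and positive
eigenspaces of $\nabla^2U(s)$. Since $\nabla U\in C^2$, the local stable
manifold of $s$ is a graph $a=g(b)$, with $g\in C^2$ and $g(b)=O(|b|^2)$. Let
\[
  u_s(x)=a-g(b).
\]
The derivative of $u_s$ along the flow is a $C^1$ function that vanishes on
$\{u_s=0\}$. It can thus be written as $\Lambda(x)u_s(x)$, where the matrix
$\Lambda$ is continuous and $\Lambda(s)$ is positive definite. Hence there are
$a_0>0$ and a small ball $N_s$ around $s$ on which
\begin{equation}\label{e:us}
  -\nabla U\cdot\nabla|u_s|^2\geq2a_0|u_s|^2,\qquad
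  \Delta|u_s|^2\geq1,\qquad
  \bigl|\nabla|u_s|^2\bigr|^2\leq C|u_s|^2 .
\end{equation}
We take all the balls $N_s$ and $B_i$ to have disjoint closures.

\subsection{The energy of a pair (Lemma~\ref{l:geometry})}

\begin{proof}[Proof of Lemma~\ref{l:geometry}]
\step{1}{The interface near its lowest points}
The set $\Sigma_A$ is closed and forward invariant under the flow. So every
$s\in\cS_A$ is a critical point, and it is not a local minimum because the
basins are open.

Let $x$ be close to $s$, with $u_s(x)\neq0$. By~\eqref{e:us} its trajectory
leaves $N_s$. On the way it crosses a fixed annulus, and so loses a fixed amount
of energy. If $x$ is close enough to $s$, the energy falls below $H_A$, and
hence $x\notin\Sigma_A$. Thus $\Sigma_A\cap N'\subset\{u_s=0\}$ for some
neighborhood $N'$ of $s$ that is a product of balls in the coordinates
$(u_s,b)$.

Each component of $N'\setminus\{u_s=0\}$ avoids $\Sigma_A$. It therefore lies in
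one of $\overline{\Omega_A}$ and $\overline{\Omega_{A^c}}$, and is disjoint from
the other. Both open sets $\Omega_A$ and $\Omega_{A^c}$ meet $N'$, so there must
be two components, one of each kind. This forces $u_s$ to be scalar, and proves
the first two assertions.

Since $\Sigma_A$ is tangent at $s$ to the positive eigenspace, we also obtain,
on any fixed compact set,
\begin{equation}\label{e:onSigma}
  U(z)-H_A\geq c\dist(z,\cS_A)^2\qquad\text{for }z\in\Sigma_A .
\end{equation}

\step{2}{Quadratic growth of $U_h$}
Let $H$ be the largest critical value of $U$, and let
$\mathcal C=\{U\leq2H+2\}$. Choose a sublevel set of $U$ that contains the
convex hull of $\mathcal C$, and let $L$ bound $\|\nabla^2U\|$ on it. Take
$R\geq4L$ so large that $D$ contains $\mathcal C$ and all the $B_i$.

Let $(x,y)\in\Omega_A\times\Omega_{A^c}$ with $U_h(x,y)\leq H_A+1$. Then
$x,y\in\mathcal C$, and the segment between them contains a point
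$z\in\Sigma_A$. The trajectory of $z$ stays in $\Sigma_A$, and
$|\nabla U(\varphi_t(z))|\geq e^{-Lt}|\nabla U(z)|$. Therefore
\[
  U(z)-H_A\geq\int_0^\infty|\nabla U(\varphi_t(z))|^2\,dt
  \geq\frac{|\nabla U(z)|^2}{2L}.
\]
Taylor's formula at $z$ and Young's inequality give
\begin{align*}
  \frac{U(x)+U(y)}2
  &\geq U(z)-\frac12|\nabla U(z)||x-y|-\frac L4|x-y|^2\\
  &\geq U(z)-\frac{|\nabla U(z)|^2}{4L}-\frac L2|x-y|^2 .
\end{align*}
Since $h\leq1/(4L)$, the last two displays imply
\[
  U_h(x,y)-H_A\geq\frac{U(z)-H_A}2+\frac{|x-y|^2}{8h}.
\]
With~\eqref{e:onSigma}, this is the lower bound in~\eqref{e:reg1} for
$\cS=\{(s,s):s\in\cS_A\}$. For pairs with $U_h>H_A+1$, that lower bound holds
simply because $D$ is bounded. The upper bound holds because $U_h(s,s)=H_A$ and
$\nabla U_h(s,s)=0$. By Step~1, near $(s,s)$ the set $E$ is a subset of full
measure in a product of two domains with $C^2$ boundaries. This
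gives~\eqref{e:reg2}.

Outside $D^2$ we have $U_h\geq H_A+1$, and hence
$e^{-U_h/\eta}\leq Ce^{-(H_A+1)/\eta}e^{-U_h}$. The function $e^{-U_h}$ is
integrable because $U$ grows linearly. This proves the second bound
in~\eqref{e:tails}.

\step{3}{The wells}
A trajectory that starts in $\Omega_i\setminus B_i'$ must cross
$\partial B_i'$. So $U\geq U(x_i)+c$ on the closure of $\Omega_i\setminus B_i'$.
As $x_i$ is a nondegenerate minimum, the remaining assertions follow.
\end{proof}

\subsection{The time needed to identify a basin (Lemma~\ref{l:labels})}

A trajectory may linger near several saddles in succession. We look for a visit
that is long compared with everything before it.

\begin{proof}[Proof of Lemma~\ref{l:labels}]
The flow contracts each $B_i$ exponentially towards $x_i$. So it suffices to
bound, for large $t$, the measure of the set of $x\in D$ whose trajectory has
not entered $\bigcup_iB_i$ by time $t$. All trajectories from $D$ remain in one
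compact set.

A \emph{visit} is a maximal subinterval of $[0,t]$ that the trajectory spends in
one ball $N_s$, and during which it meets the concentric ball of half the
radius. Outside these smaller balls and the $B_i$ we have $|\nabla U|\geq c$, so
the total time spent there is at most a constant $C_1$. Every visit after the
first includes the crossing of an annulus, which takes time at least $c$. Hence
the number of visits is at most a constant $q$. If visit $j$ starts at time
$t_j$ and has length $l_j$, then
\[
  t_j\leq C_1+\sum_{k<j}l_k,\qquad t\leq C_1+\sum_kl_k .
\]

Fix $b\geq1$ and put $\gamma=(b+1)^{-q}/2$. If $l_j<bt_j+\gamma t$ for all $j$,
then induction gives $t\leq(b+1)^q(C_1+\gamma t)$, which is false for large $t$.
So some visit satisfies $l_j\geq bt_j+\gamma t$. Let $k=\lceil t_j\rceil$.
By~\eqref{e:us}, $|u_s|$ grows at rate at least $a_0$ during this visit. Thus
$\varphi_k(x)$ lies in the set
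\[
  \{z\in N_s:|u_s(z)|\leq C_be^{-a_0(bk+\gamma t)}\},
\]
whose measure is at most $C_b'e^{-a_0(bk+\gamma t)}$. The map $\varphi_k$ is
injective, and on $D$ its Jacobian is at least $e^{-C_2k}$, where $C_2$ does not
depend on $b$. Choosing $b>C_2/a_0$ and summing over $k$ and $s$ gives the bound
$Ce^{-a_0\gamma t}$.
\end{proof}

\section{Estimates for the Langevin dynamics (Lemmas~\ref{l:relax}
and~\ref{l:flux})}\label{s:langevin}

For small $\eta$, assumption~\eqref{e:growth} gives
\begin{equation}\label{e:LU}
  \cL U\leq c_0\eta-\tfrac12|\nabla U|^2,\qquad
  \frac{\cL e^{U/2\eta}}{e^{U/2\eta}}
  =\frac{\Delta U}2-\frac{|\nabla U|^2}{4\eta}
  \leq\frac{c_0}2-\frac{|\nabla U|^2}{8\eta}.
\end{equation}
In particular, $X$ does not explode. The last expression is positive only within
distance $C\sqrt\eta$ of a critical point, so
$\cL e^{U/2\eta}\leq Ce^{U(x_i)/2\eta}$ on $B_i$. Applying It\^o's formula up to
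the exit time from $B_i$, we obtain
\begin{equation}\label{e:exit}
  \P^z(X\text{ leaves }B_i\text{ before time }t)\leq C(1+t)e^{-c/\eta}
  \qquad\text{for }z\in B_i' .
\end{equation}

\subsection{Relaxation to local equilibrium (Lemma~\ref{l:relax})}

The logarithmic escape time from a single saddle is classical~\cite{Kif}. We
obtain a global version from one Lyapunov function.

\begin{proof}[Proof of Lemma~\ref{l:relax}]
\step{1}{The Lyapunov function}
For each critical point $s$ that is not a local minimum, let
$g_s=\log(|u_s|^2+\kappa\eta)$ on $N_s$. If the constant $\kappa$ is large
enough, then \eqref{e:us} gives
\[
  \cL g_s\geq\frac{(2a_0-C/\kappa)|u_s|^2+\eta}{|u_s|^2+\kappa\eta}\geq c,
  \qquad \eta|\nabla g_s|^2\leq C,\qquad |g_s|\leq CM .
\]
Let $\chi_s\in C_c^\infty(N_s;[0,1])$ be equal to one near $s$, and let
$\mathcal A$ be the union of the supports of the $\nabla\chi_s$. Then
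\[
  \cL(\chi_sg_s)\geq c\chi_s-CM\one_{\mathcal A},\qquad
  \eta|\nabla(\chi_sg_s)|^2\leq C\chi_s+C\eta M^2 .
\]
For $b\geq1$ define
\[
  \Psi=\exp\Bigl(bU-\frac1M\sum_s\chi_sg_s\Bigr),
\]
so that $\Psi\asymp e^{bU}$. Using~\eqref{e:LU} and the identity
$\cL\Psi/\Psi=\cL\log\Psi+\eta|\nabla\log\Psi|^2$, we find
\[
  \frac{\cL\Psi}\Psi\leq(bc_0+C)\eta-\Bigl(\frac b2-2b^2\eta\Bigr)|\nabla U|^2
  -\Bigl(\frac cM-\frac C{M^2}\Bigr)\sum_s\chi_s+C\one_{\mathcal A},
\]
where $c$ and $C$ do not depend on $b$. Since $|\nabla U|\geq c$ on
$\mathcal A$, we can fix $b$ so that the last term is at most $b|\nabla U|^2/4$.
At every point outside $B'=\bigcup_iB_i'$, either some $\chi_s$ equals one or
$|\nabla U|\geq c$. Hence for small $\eta$,
\begin{equation}\label{e:lyap}
  \cL\Psi\leq\Bigl(-\frac cM+C\one_{B'}\Bigr)\Psi .
\end{equation}
Thus $e^{ct/M}\Psi(X_t)$ is a supermartingale up to time $\sigma$, and
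\eqref{e:hit} follows.

\step{2}{Mixing inside a well}
As $B_j$ is small, $U$ agrees on $B_j$ with a uniformly convex function $U_j$
that has a bounded Hessian on $\R^d$. For the Langevin diffusion with energy
$U_j$, the laws at time $s\geq1$ from two points $z$ and $z'$ have relative
entropy at most $C\eta^{-1}e^{-cs}|z-z'|^2$; see \cite[Section~5.6]{BGL}. By
Pinsker's inequality, the law at time $s$ from $z\in B_j'$ is within
$C\eta^{-1/2}e^{-cs}$ of the Gibbs measure of $U_j$ in total variation. That
measure and $\mu_j$ are both within $Ce^{-c/\eta}$ of $\pi(\,\cdot\mid B_j)$.
The two diffusions agree until they leave $B_j$, so \eqref{e:exit} gives
\[
  \|P_s(z,\cdot)-\mu_j\|_{\TV}\leq C\eta^{-1/2}e^{-cs}+C(1+s)e^{-c/\eta}
  \qquad\text{for }z\in B_j'.
\]
Now apply the strong Markov property on the event $\{\sigma\leq t/2\}$, and
use~\eqref{e:hit} on its complement. Since
$\min\{1,\eta^{-1/2}e^{-ct}\}\leq Ce^{-c't/M}$, we obtain~\eqref{e:settle}.

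\step{3}{The spectral gap}
We argue as in~\cite{BBCG}. For $f\in C_c^\infty$, integration by parts gives
$\int(-\cL\Psi/\Psi)f^2\,d\tilde\pi\leq\eta\|\nabla f\|_2^2$. With
\eqref{e:lyap} this yields
\[
  \frac cM\|f\|_2^2\leq\eta\|\nabla f\|_2^2+C\int_{B'}f^2\,d\tilde\pi,
\]
and this inequality extends to the domain of the Dirichlet form. Suppose $f$ has
$\tilde\pi$-mean zero on each $B_i'$. The Brascamp--Lieb inequality~\cite{BL} on
these convex sets then bounds the last integral by $C\eta\|\nabla f\|_2^2$. Such
functions form a subspace of codimension $J$, so $\lambda_{J+1}\geq c/M$.
\end{proof}

\subsection{The flux across a cut (Lemma~\ref{l:flux})}

We first show that a point slightly to one side of a saddle has a fair chance of
not returning to the interface.

\begin{lemma}\label{l:noreturn}
Let $s\in\cS_A$, and suppose $|x-s|\leq3\sqrt\eta$ and
$|u_s(x)|\geq\sqrt\eta$. Then
\[
  \P^x\bigl(X_t\notin\Sigma_A\text{ for all }t\leq e^{c/\eta}\bigr)\geq c .
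\]
\end{lemma}

\begin{proof}
Fix a ball $B(s,r)\subset N_s$ in which $\Sigma_A=\{u_s=0\}$, and let $\rho$ be
the exit time from it. If $a>0$ is a small constant, then \eqref{e:us} gives
\[
  \cL e^{-au_s^2/\eta}
  \leq\frac a\eta\bigl(-2a_0u_s^2-\eta+Cau_s^2\bigr)e^{-au_s^2/\eta}\leq0
\]
in this ball. By optional stopping, $X$ meets $\Sigma_A$ before time $\rho$ with
probability at most $e^{-a}$. It remains to show that it meets $\Sigma_A$ during
$[\rho,e^{c/\eta}]$ with probability $o(1)$ as $\eta\to0$.

By~\eqref{e:hit}, $\rho<\sigma\leq M^2$ with probability $1-o(1)$. Stop the
process when $U$ reaches $H_A+1$. On $[0,M^2]$, the martingales
$\sqrt{2\eta}\,W_t$ and $\sqrt{2\eta}\int_0^t\nabla U(X)\cdot dW$ then have
quadratic variation at most $C\eta M^2=o(1)$. So with probability $1-o(1)$ both
are uniformly $o(1)$. On this event It\^o's formula gives
\[
  U(X_t)\leq H_A+o(1)-\int_0^t|\nabla U(X_v)|^2\,dv\qquad\text{for }t\leq M^2,
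\]
and in particular the process is not stopped.

Between its last visit to $B(s,r/2)$ before $\rho$ and time $\rho$, the process
travels a distance of at least $r/2$. As the noise is $o(1)$, we have
$\int|\nabla U(X_v)|\,dv\geq r/4$ over this interval, and $|\nabla U|\geq c$
throughout it. Hence $U(X_t)\leq H_A-c$ for $t\in[\rho,\sigma]$, so $X$ avoids
$\Sigma_A$ at these times. After time $\sigma$ we use~\eqref{e:exit}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:flux}]
\step{1}{The density of $F$}
The bound on $w$ follows from~\eqref{e:LU}. By Girsanov's theorem and It\^o's
formula, the law of $X$ on $[0,h]$, started at $x$, has density
\[
  e^{(U(x)-U(\omega_h))/2\eta}\,w(\omega)
\]
with respect to the law of $x+\sqrt{2\eta}\,W$. Conditioning on $\omega_h=y$ and
multiplying by $e^{-U(x)/\eta}$ gives~\eqref{e:FK}. By Lemmas~\ref{l:asmc}
and~\ref{l:geometry},
\begin{equation}\label{e:Fmass}
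  F(\Omega_A\times\Omega_{A^c})\leq C\cF_A,\qquad
  F(\R^{2d}\setminus D^2)\leq e^{-c/\eta}\cF_A .
\end{equation}
In particular $|c^A_{ij}|\leq C\cF_A$.

\step{2}{Proof of~\eqref{e:flux}}
Let $\phi$ vanish outside $\Omega_{A^c}$ and satisfy $|\phi|\leq1$. We work
under the stationary path measure whose one-time marginal is $\tilde\pi$. Put
$n=\lfloor\tau/h\rfloor$ and $Y_t=\one_{\Omega_A}(X_t)$. Whenever
$\one_{\Omega_i}(X_0)\phi(X_\tau)\neq0$, we have
\[
  1=Y_0-Y_\tau=\sum_{k=0}^{n-1}(Y_{kh}-Y_{(k+1)h})+(Y_{nh}-Y_\tau).
\]
Multiply by $\one_{\Omega_i}(X_0)\phi(X_\tau)$ and integrate. The left side
becomes $\langle\phi,P_\tau\one_{\Omega_i}\rangle$. The last term contributes at
most
\[
  2\langle\one_{\Omega_A},(I-P_{\tau-nh})\one_{\Omega_A}\rangle
  \leq2\langle\one_{\Omega_A},(I-P_h)\one_{\Omega_A}\rangle\leq C\cF_A .
\]
Write $f_k=P_{kh}\one_{\Omega_i}$ and $\phi_k=P_{\tau-(k+1)h}\phi$. By the
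Markov property, reversibility and the symmetry of $F$, term $k$ of the sum
contributes
\[
  \int_{\Omega_A\times\Omega_{A^c}}
  \bigl(f_k(x)\phi_k(y)-f_k(y)\phi_k(x)\bigr)F(dx,dy).
\]
This is always at most $C\cF_A$ in absolute value.

Let $\varepsilon=e^{-cT'/M}+e^{-c/\eta}$. For all but $CT'$ values of $k$, both
$kh$ and $\tau-(k+1)h$ are at least $T'$. For these $k$, \eqref{e:settle} shows
that on $D$ the functions $f_k$ and $\phi_k$ are within $C\varepsilon$ of $q_i$
and $\sum_{j\notin A}q_j\mu_j(\phi)$ respectively. By~\eqref{e:Fmass}, the
contribution of such a $k$ is within $C\varepsilon\cF_A$ of
$h\sum_{j\notin A}c^A_{ij}\mu_j(\phi)$. Summing over $k$, we get
\[
  \Bigl|\langle\phi,P_\tau\one_{\Omega_i}\rangle
  -\tau\sum_{j\notin A}c^A_{ij}\mu_j(\phi)\Bigr|
  \leq C(T'+\varepsilon\tau)\cF_A .
\]
Taking the supremum over $\phi$ proves~\eqref{e:flux}.

\step{3}{Proof of~\eqref{e:transmit}}
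Fix $s\in\cS_A$, and let $e$ be the unit normal to $\Sigma_A$ at $s$ that points
towards $\Omega_{A^c}$. Let $O_\pm=B(s\pm2\sqrt\eta\,e,\sqrt\eta/2)$. On
$O_-\times O_+$ we have $U_h\leq H_A+C\eta$. With probability at least $1/2$, a
bridge from $O_-$ to $O_+$ stays within $C\sqrt\eta$ of $s$, and then $w\geq c$.
So \eqref{e:FK} gives $F(O_-\times O_+)\geq c\cF_A$.

For $0\leq k<n$, consider the event that $X_{kh}\in O_-$, that
$X_{(k+1)h}\in O_+$, and that $X$ avoids $\Sigma_A$ during $[0,kh]$ and during
$[(k+1)h,\tau]$. Given $X_{kh}$ and $X_{(k+1)h}$, the reversed past and the
future are independent solutions of~\eqref{e:langevin}. By
Lemma~\ref{l:noreturn}, this event has measure at least $c\cF_A$. These $n$
events are disjoint. Up to null sets, each implies $X_0\in\Omega_A$ and
$X_\tau\in\Omega_{A^c}$. This proves~\eqref{e:transmit}.
\end{proof}

\section{Iterating the one-step estimate (Lemma~\ref{l:iterate})}
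\label{s:iterate}

The error made in one step is proportional to the net current carried by the
finite chain during that step. We show that the sum of these currents over all
steps is bounded. Throughout this section, let
$\mathcal R=P_\tau\iota-\iota K$. This operator annihilates constant vectors.

\begin{proof}[Proof of Lemma~\ref{l:iterate}]
\step{1}{The error is bounded by the current}
For $f\in\R^J$, write $f=\min f+\int_{\min f}^{\max f}\one_{\{f>r\}}\,dr$. Then
\eqref{e:consistent} gives
\begin{equation}\label{e:coarea}
  \|\mathcal Rf\|_1\leq\xi\int_{\min f}^{\max f}\Phi(\{f>r\})\,dr
  =\xi\sum_{a<b}\hat m_aK_{ab}|f(a)-f(b)| .
\end{equation}
Fix $i$, and let $f_k=K^k\one_{\{i\}}/\hat m_i$. By reversibility,
$\nu_k(a):=\hat m_af_k(a)$ equals $(K^k)_{ia}$. Define the currents
\[
  I_k(a,b)=\hat m_aK_{ab}\bigl(f_k(a)-f_k(b)\bigr).
\]
They are antisymmetric, and $\nu_k(a)-\nu_{k+1}(a)=\sum_bI_k(a,b)$. We have
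$P_{n\tau}\iota f_0-\iota f_n=\sum_{k<n}P_{(n-1-k)\tau}\mathcal Rf_k$, and $P_t$
is a contraction on $L^1$. Hence \eqref{e:coarea} implies
\begin{equation}\label{e:telescope}
  \|P_{n\tau}\iota f_0-\iota f_n\|_1\leq\xi\sum_{a<b}\sum_{k<n}|I_k(a,b)| .
\end{equation}

\step{2}{The total current is bounded}
Let $p_k=1-(K^k)_{ii}$. Since the eigenvalues of $K$ lie in $(0,1]$, the
spectral theorem shows that $p_k$ is nondecreasing. We claim that for
$0\leq k_1<k_2\leq n$,
\begin{equation}\label{e:block}
  \Bigl|\sum_{k_1\leq k<k_2}I_k(a,b)\Bigr|\leq p_n .
\end{equation}
Let $g=\sum_{k_1\leq k<k_2}f_k$. We may assume $g(a)>g(b)$, and we set
$A=\{g\geq g(a)\}$. The summed current is nonnegative on every edge from $A$ to
$A^c$. Its total over these edges is $\nu_{k_1}(A)-\nu_{k_2}(A)$. This is at
most $p_{k_2}$ if $i\in A$, and at most $p_{k_1}$ if $i\notin A$. The claim
follows.

As a function of $k$, the current $I_k(a,b)$ is a linear combination of at most
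$J$ exponentials with positive bases. By Rolle's theorem, such a function either
vanishes identically or has at most $J-1$ real zeros. So $\{0,\dots,n-1\}$
splits into at most $J$ intervals, on each of which $I_k(a,b)$ does not change
sign. By~\eqref{e:block}, $\sum_{k<n}|I_k(a,b)|\leq Jp_n$. The right side of
\eqref{e:telescope} is therefore at most $\xi J^3p_n$.

Put $\varrho_j=m_j/\hat m_j$. The measures with densities $\iota f_0$ and
$\iota f_n$ with respect to $\tilde\pi$ are $\varrho_i\mu_i$ and
$\sum_j(K^n)_{ij}\varrho_j\mu_j$. Divide by $\varrho_i$, and note that
$\sum_j(K^n)_{ij}|\varrho_j/\varrho_i-1|\leq C\xi p_n$ because the term $j=i$
vanishes. This proves~\eqref{e:alltimes}.

\step{3}{Comparison of the Dirichlet forms}
Define two symmetric forms on $\R^J$ by
\[
  \cD(f,g)=\langle\iota f,(I-P_\tau)\iota g\rangle,\qquad
  \hat\cD(f,g)=\sum_j\hat m_jf_j\,((I-K)g)_j .
\]
Since $\|(I-K)\one_A\|_{\ell^1(\hat m)}=2\Phi(A)$, assumption
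\eqref{e:consistent} gives $|(\cD-\hat\cD)(\one_B,\one_A)|\leq C\xi\Phi(A)$ for
any two cuts $A$ and $B$. By symmetry, we may replace $\Phi(A)$ here by
$\sqrt{\Phi(A)\Phi(B)}$. Also $|\mathcal R\one_A|\leq1$, so
$\|\mathcal R\one_A\|_2^2\leq\xi\Phi(A)$.

Any $f$ is a constant plus $\sum_la_l\one_{A_l}$, with $a_l\geq0$ and fewer than
$J$ nested cuts $A_l$. For nested cuts $\hat\cD(\one_{A_l},\one_{A_{l'}})\geq0$,
and hence $\sum_la_l^2\Phi(A_l)\leq\hat\cD(f,f)$. The Cauchy--Schwarz inequality
now gives
\begin{equation}\label{e:forms}
  |\cD(f,f)-\hat\cD(f,f)|+\|\mathcal Rf\|_2^2\leq C\xi\,\hat\cD(f,f).
\end{equation}

\step{4}{Proof of~\eqref{e:eigen}}
The min-max values of $I-P_\tau$ are $1-e^{-\tau\lambda_k}$. Testing with
functions $\iota f$ and using~\eqref{e:forms}, we get
$1-e^{-\tau\lambda_k}\leq(1+C\xi)\kappa_k$ for $k\leq J$.

Let $g$ be orthogonal to the range of $\iota$. We claim that
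$\langle g,(I-P_\tau)g\rangle\geq\frac12\|g\|_2^2$. Indeed, on the range of
$\iota$ the Rayleigh quotient of $I-P_\tau$ is at most $C\xi$. If the claim
failed, it would be at most $\frac12+C\xi$ on the span of this range and $g$.
That space has dimension $J+1$, which contradicts
$1-e^{-\tau\lambda_{J+1}}>\frac34$.

For $v=\iota f+g$ we have
$\langle g,(I-P_\tau)\iota f\rangle=-\langle g,\mathcal Rf\rangle$. Therefore,
by~\eqref{e:forms},
\begin{align*}
  \langle v,(I-P_\tau)v\rangle
  &\geq\cD(f,f)-2\|g\|_2\|\mathcal Rf\|_2+\tfrac12\|g\|_2^2\\
  &\geq(1-C\xi)\hat\cD(f,f)+\tfrac14\|g\|_2^2 .
\end{align*}
Since $\kappa_J<\frac14$, the min-max principle gives
$1-e^{-\tau\lambda_k}\geq(1-C\xi)\kappa_k$ for $k\leq J$.
\end{proof}

\section{Time discretization (Proposition~\ref{p:discrete})}\label{s:discrete}

We use the following standard fact~\cite[Chapter~II]{HNW}. For every $p$ there
is an explicit Runge--Kutta method of order $p$. For a smooth vector field and
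trajectories in a compact set, its error at time $t$ with step size $s$ is at
most $Cte^{Ct}s^p$, provided this quantity is small. The rate in the exponent is
a Lipschitz constant of the field, and does not depend on $p$.

\begin{proof}[Proof of Proposition~\ref{p:discrete}]
Let $\xi$ be as in the proof of Theorem~\ref{t:main}. Three operations must be
discretized.

\step{1}{The gradient flow}
It suffices to compute $\varphi_{\Tgd}(x)$ with error $\eta$ for $x\in D$. Since
$e^{C\Tgd}$ is a fixed power of $1/(\eta\delta\theta)$, a method of high enough
order does this with $C(\eta\delta\theta)^{-\alpha/2}$ evaluations.

\step{2}{The diffusion}
All trajectories start in $\overline D$ and last for a time $t\leq C\Tsh$. The
argument for~\eqref{e:exit} shows that they leave
$\mathcal C'=\{U\leq\max_{\overline D}U+1\}$ with probability at most $\xi$. We
use the splitting scheme
\[
  \tilde X_{(k+1)s}=\tilde\varphi_s(\tilde X_{ks})
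  +\sqrt{2\eta}\,(W_{(k+1)s}-W_{ks}),
\]
with $\lceil t\Tsh/\xi^2\rceil$ equal steps of length $s\leq\xi^2/\Tsh$. Here
$\tilde\varphi_s$ is a Runge--Kutta approximation of $\varphi_s$, whose error
$e_k$ in step $k$ is at most $s\xi\sqrt{\eta/\Tsh}$ on $\mathcal C'$. This
requires $C(\eta\delta)^{-\alpha/2}$ evaluations per step.

Interpolate the scheme by setting, for $0\leq v\leq s$,
\[
  \tilde X_{ks+v}=\varphi_v(\tilde X_{ks})+\frac vse_k
  +\sqrt{2\eta}\,(W_{ks+v}-W_{ks}).
\]
Until it leaves $\mathcal C'$, the drift of this process differs from
$-\nabla U(\tilde X)$ by at most $C\sqrt\eta\,|W_{ks+v}-W_{ks}|+C|e_k|/s$. By
Girsanov's theorem, the relative entropy between the two processes, stopped on
leaving $\mathcal C'$, is at most $Ct(s+\xi^2/\Tsh)\leq C\xi^2$. By Pinsker's
inequality, the laws of the endpoints are within $C\xi$ in total variation. One
trajectory thus needs at most $C\Tsh^2\xi^{-2}(\eta\delta)^{-\alpha/2}$
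evaluations.

\step{3}{The weight}
Replace the integral in~\eqref{e:w} by $h$ times the average of its integrand at
$\lceil\xi^{-2}\rceil$ independent uniform times. The bridge can be sampled
exactly at these times, and by~\eqref{e:LU} the new weight is still bounded by
$C$.

Let $(x,y)$ have density proportional to $\one_Ee^{-U_h/\eta}$. The bridge from
$x$ to $y$ stays in $B(0,R+1)$ except with probability $Ce^{-c/\eta}$. In that
ball the integrand is bounded in absolute value by
$C+C\dist(\omega_v,\cS_A)^2/\eta$, and by~\eqref{e:reg1} this has a bounded
second moment. The exponential is Lipschitz on $(-\infty,C]$. So on average over
$(x,y)$, the mean weight changes by at most $C\xi$.

\smallskip
Steps~2 and~3 change the quantity that $\hat c^A_{ij}$ estimates by at most
$C\xi\cF_A$, and Lemma~\ref{l:asmc} applies as before. Hence \eqref{e:stat}
still holds. The output law of Algorithm~\ref{a:sample} changes by at most
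$C\xi$, and the rest of the proof of Theorem~\ref{t:main} is unchanged.
Algorithm~\ref{a:rates} uses at most $CSNMT$ gradient flows and $CSN$
trajectories and weights, while Algorithm~\ref{a:sample} uses at most two
trajectories. Absorbing the logarithms gives the stated counts.
\end{proof}

\end{document}
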